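# Limits of Dependent Contention Resolution for Planar Three-Index Assignment and Bounded-Claw List Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Katz-Rogozhnikov and Sviridenko used dependent contention resolution to round the linear programming relaxation of the planar three-index assignment problem with guarantee 0.669. We prove three limits on improving this result. First, no rounding of the relaxation can guarantee more than 5/6, and 5/6 is attained when only two layers carry weight. Second, their iteration lemma cannot certify more than 0.6738 for any contention resolution scheme that works for all fractional solutions and all decompositions into matchings. Third, we consider weighted list coloring of $K_{1,r+1}$-free graphs, which contains the planar problem when $r=2$. For large $r$, the best possible gain over $1-e^{-1}$ in rounding the configuration relaxation is $(1-e^{-1})^r$, up to a factor $O(r)$. Unless $NP\subseteq BPP$, the same bounds hold for approximability when each color has positive weight on at most $B_r$ vertices, for a suitable constant $B_r$.

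## 1 Introduction

An instance of the planar three-index assignment problem consists of index sets $V_1,V_2,V_3$ of size $n$ and weights $w_{ijk}\ge 0$. We seek a $\{0,1\}$-solution of

$$\max \sum_{i,j,k} w_{ijk}x_{ijk}, \tag{1}$$

$$\sum_i x_{ijk}\le 1,\qquad \sum_j x_{ijk}\le 1,\qquad \sum_k x_{ijk}\le 1,\qquad x\ge 0, \tag{2}$$

where each constraint is imposed for all values of the two free indices. The triples with a fixed $i$ form a *layer*, and the pairs $(j,k)$ are *cells*. Each layer chooses a matching of $K_{n,n}$, and no cell may be used twice.

We also study a more general *list coloring problem*. We are given a graph $G$ on a vertex set $V$, a set of layers (colors), and weights $w_{iv}\ge0$. The layers must choose disjoint independent sets of maximum total weight. The configuration relaxation has a variable $\lambda_{iM}\ge0$ for each layer $i$ and independent set $M$:

$$\max\sum_{i,v}w_{iv}y_{iv},\qquad y_{iv}=\sum_{M\ni v}\lambda_{iM},\qquad \sum_M\lambda_{iM}=1,\qquad \sum_i y_{iv}\le1. \tag{3}$$

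A graph is *$K_{1,r+1}$-free* if no vertex has $r+1$ pairwise nonadjacent neighbors. The line graph of $K_{n,n}$ has this property with $r=2$, and for this graph (3) is equivalent to (1)-(2). We write $OPT$ and $LP$ for the integral and fractional optima, and put
$$\theta=1-e^{-1}.$$

**Previous Work:** The planar problem is NP-hard even with two layers [13]. See [4] for a discussion of instances with few layers. Gomes, Regis and Shmoys [14] obtained the guarantee $\theta$. Katz-Rogozhnikov and Sviridenko [16] improved it to 0.669 and asked for a rounding algorithm that matches the integrality gap. For $\{0,1\}$-weights, the reduction in [15] and the local search algorithm in [5] give $3/4-\varepsilon$ relative to $OPT$.

The list coloring problem is a separable assignment problem [11] and a welfare problem with fractionally subadditive utilities [7]. In these larger classes the configuration relaxation can be rounded with guarantee $\theta$, and this is best possible. Feige and Vondrák [9] exceeded $\theta$ for submodular utilities and for generalized assignment. Graphs with bounded claws are a standard abstraction of set packing [2].

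**Contention Resolution:** In [16], every layer samples a matching and receives a random priority, which it uses in all contested cells. A layer of low priority tends to lose several cells together, and this makes room for new triples. Let $U_{ijk}$ be the event that no retained triple agrees with $(i,j,k)$ in two or more indices. Lemma 2 of [16] gives the guarantee $\theta/(1-Q)$ if, for the fractional solution $y$ and every triple,

$$Pr((i,j,k)\text{ is retained})\ge\theta y_{ijk},\qquad Pr(U_{ijk})\ge Q. \tag{4}$$

That paper obtains $Q\approx0.0555$ and notes that perfect correlation would give $e^{-2}\approx0.135$.

**Our Results:** We first answer the question of [16] for two layers. The tight example also bounds every rounding algorithm for the general problem.

**Theorem 1** *If at most two layers of (1)-(2) have nonzero weights, then a solution of weight at least $\frac56LP$ can be found in deterministic polynomial time. There is such an instance with $n=3$, $\{0,1\}$-weights, $OPT=5$ and $LP=6$.*

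Next we show that 0.669 is within 0.005 of the best value that (4) can certify for a general-purpose scheme.

**Theorem 2** *Suppose that the layers sample their matchings independently and that a scheme retains a feasible subset of the sampled triples. If the scheme satisfies (4) for every $n$, every feasible $y$ and every decomposition of the layers of $y$ into matchings, then*
$$Q\le e^{-1}\int_0^1(1-e^{-u})^2\,du=0.06183\ldots,\qquad\text{and so}\qquad \frac{\theta}{1-Q}<0.6738 .$$

The scheme of [16] relies on two features: all layers have the same conflict graph, and a new element conflicts with few elements of an independent set. Our main results determine how much these features are worth.

**Theorem 3** *Fix $r\ge2$ and let $G$ be $K_{1,r+1}$-free. A given feasible solution of (3) can be rounded in randomized polynomial time so that the expected fraction of its value obtained is at least*
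$$\theta+\frac{\min\{\theta^r,r^{-4}\}}{96r}.$$

**Theorem 4** *For all sufficiently large odd $r$ there are numbers $\beta_r=\theta+(1+o(1))\theta^r$ and $B_r$ with the following properties. Consider list coloring instances on $K_{1,r+1}$-free graphs with $\{0,1\}$-weights, in which each layer has at most $B_r$ vertices of weight one.*

1. *Some such instance has $OPT\le\beta_r LP$ and $LP>0$.*
2. *Unless $NP\subseteq BPP$, no randomized polynomial time algorithm distinguishes $OPT=|V|$ from $OPT\le\beta_r|V|$ on such instances.*

For even $r$ we can apply Theorem 4 with $r-1$. On the instances of Theorem 4, relaxation (3) has polynomial size. Hence the worst ratio $OPT/LP$ and, unless $NP\subseteq BPP$, the approximability of these instances both lie between
$$\theta+\Omega(\theta^r/r)\qquad\text{and}\qquad\theta+O(\theta^r).$$
Thus dependent contention resolution achieves the optimal exponential rate. Theorem 4 concerns large $r$ and gives no hardness for the planar problem itself. For $r=2$, the constant in Theorem 3 is weaker than 0.669.

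Sections 2 and 3 prove Theorems 1 and 2. Section 4 explains the exponent informally, and Sections 5 and 6 prove Theorems 3 and 4. One technical lemma is proved in the Appendix.

## 2 Two Layers

We compare independent rounding with a rounding that treats the two layers as interchangeable. The latter is the known exact method for identical layers (see [4]).

Let $y,y'$ be the two layers of an optimal fractional solution and let $w,w'$ be their weights, all indexed by cells $c$. Put $\mu_c=\min\{w_c,w'_c\}$.

**Lemma 1** *In polynomial time we can find solutions of weights*
$$A\ge LP-\sum_c\mu_cy_cy'_c\qquad\text{and}\qquad B\ge\frac12\sum_c(w_c+w'_c)(y_c+y'_c).$$

**Proof.** The function $\Psi(x,x')=\sum_c(w_cx_c+w'_cx'_c-\mu_cx_cx'_c)$ is affine in each argument. Two maximum weight matching computations therefore replace $y$ and then $y'$ by matchings without decreasing $\Psi$. Give each cell in both matchings to the layer that values it more. The resulting solution has weight $\Psi$, which proves the first bound.

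The vector $y+y'$ has entries at most one and degrees at most two. In a bipartite graph these constraints define an integral polytope. So we can find a subgraph of maximum degree two whose $(w+w')$-weight is at least that of $y+y'$. Split it into two matchings. The two ways to assign them to the layers have total weight equal to the $(w+w')$-weight of the subgraph, and we take the better one. $\square$

**Proof of Theorem 1.** Since $y_c+y'_c\le1$, we have $w_cy'_c+w'_cy_c\ge\mu_c(y_c+y'_c)^2\ge4\mu_cy_cy'_c$. Therefore
$$\max\{A,B\}\ge\frac23A+\frac13B\ge\frac56LP+\frac16\sum_c\left(w_cy'_c+w'_cy_c-4\mu_cy_cy'_c\right)\ge\frac56LP.$$

For the example take $V_2=V_3=\mathbb Z_3$. Put $w_{1jk}=1$ if $k-j\in\{0,1\}$ and $w_{2jk}=1$ if $k+j\in\{0,1\}$. All other weights are zero. Giving the value $1/2$ to these twelve triples shows that $LP=6$.

The cells of weight one in each layer form a 6-cycle. Its two perfect matchings are lines of slope $1$ in the first layer and of slope $-1$ in the second. Lines of different slopes in $\mathbb Z_3^2$ meet, so $OPT\le5$. Equality follows from the first part. $\square$

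## 3 Estimating Q from Above

Here and in Section 6 we use a standard consequence of Azuma's inequality (see [17]). Let $\Phi$ be a function of independent uniformly random bijections whose domains have total size $R$. Suppose that exchanging two values of one bijection changes $\Phi$ by at most $b$. Then

$$Pr(\Phi-E\Phi\ge\xi)\le\exp\left(-\frac{\xi^2}{2b^2R}\right). \tag{5}$$

**Proof of Theorem 2.** Take $y_{ijk}=1/n$ and let each layer sample a uniformly random perfect matching. For $T\subseteq V_1$, $J\subseteq V_2$ and $J'\subseteq V_3$, count the cells of $J\times J'$ sampled by no layer in $T$. The mean is $|J||J'|(1-1/n)^{|T|}$. Apply (5) to both tails with $b=2$, $R=n^2$ and $\xi=n^{7/4}$. With probability $1-o(1)$, all $8^n$ counts simultaneously equal

$$|J||J'|e^{-|T|/n}+o(n^2). \tag{6}$$

Assume that (6) holds, and let layer $i$ retain $h_in$ triples. Arrange the numbers $h_i$ as a nonincreasing step function $h$ on $[0,1]$. The layers in $T$ retain distinct cells among those they sampled, so (6) gives
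$$\int_0^th(u)\,du\le\int_0^te^{-u}du+o(1)\qquad\text{uniformly in }t.$$
It follows that $\int hg\le\int e^{-u}g+o(1)$ for every nonincreasing $g:[0,1]\to[0,1]$. Taking $g=h$ and then $g=e^{-u}$ yields $\int h^2\le\int e^{-2u}+o(1)$.

Let $X$ count the cells that are sampled but retained by no layer. The expected number of sampled cells is $\theta n^2+o(n^2)$, while (4) gives $E\int h\ge\theta$. Hence $EX=o(n^2)$.

Layer $i$ leaves $(1-h_i)n$ indices unused on each side. By (6) with $T=V_1$, at most $e^{-1}(1-h_i)^2n^2+X+o(n^2)$ of its triples satisfy $U_{ijk}$. Averaging over all triples, we obtain
$$Q\le e^{-1}E\int_0^1(1-h)^2+o(1)\le e^{-1}\left(1-2\theta+\int_0^1e^{-2u}du\right)+o(1).$$
Letting $n\to\infty$ proves the theorem. $\square$

## 4 Intuition Behind the Exponent

This section is informal and is not used in the proofs.

**What priorities gain.** To insert a vertex, a layer must give up as many as $r$ sampled vertices. Suppose that all variables are small. If contests are resolved independently, the layer loses all $r$ with probability about $e^{-r}$. With a common priority the probability becomes $\int_0^1(1-e^{-u})^rdu=\Theta(\theta^r/r)$. A constant fraction of this integral comes from the last $1/r$ of the priority order, so two priority classes suffice.

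**Why little more is possible.** A layer can give up a vertex at no cost only if another layer also claims it. All $r$ vertices are contested with probability about $\theta^r$. We construct instances in which essentially no other change is profitable. Each layer has several large independent sets, and an expander makes it expensive to combine pieces of different ones.

## 5 Dependent Contention Resolution for Bounded Claws

Set
$$\varepsilon=\frac1{3r},\qquad\delta=\frac1{2r^2},\qquad q=\frac{\min\{\theta^r,r^{-4}\}}{16}.$$
For each vertex $v$, add dummy layers of weight zero until $\sum_iy_{iv}=1$. Each of them chooses $\{v\}$ with probability at most $\delta$ and the empty set otherwise. Call $v$ *light* if $y_{iv}\le\delta$ for all $i$, and *heavy* otherwise. Put $W_v=\sum_iw_{iv}y_{iv}$.

The algorithm uses layer priorities as in [16]. A second sample is used in both [9] and [16]. Ties are broken by a fixed order.

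1. Independently, each layer $i$ is *late* with probability $\varepsilon$ and *early* otherwise. It draws independent samples $M_i,M'_i$ from $(\lambda_{iM})$ and *claims* the vertices of $M_i$.
2. A heavy vertex goes to its claimant of largest weight. A light vertex goes to its early claimant of largest weight or, if there is none, to its late claimant of largest weight.
3. For a light vertex $v$ and an independent set $M\not\ni v$, let $\mathcal E(i,v,M)$ be the following event: no layer other than $i$ claims $v$, and each light neighbor of $v$ in $M$ is claimed by an early layer other than $i$. Let $P(i,v,M)$ be its probability.
4. For each light $v$ that lies in some second sample, let $i(v)$ be the layer of largest weight $w_{iv}$ with $v\in M'_i$. Suppose that $i=i(v)$ is late, $v\notin M_i$ and $\mathcal E(i,v,M_i)$ holds. Then, with probability $q/P(i,v,M_i)$, *insert* $v$ into layer $i$ and remove its neighbors from that layer.

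Inserted vertices were unclaimed, and those inserted into layer $i$ lie in $M'_i$. So the result is feasible. Only heavy vertices are removed, because the light neighbors in question went to early layers.

The value $P(i,v,M)$ can be computed by inclusion-exclusion over the at most $r$ neighbors of $v$ in $M$. The next lemma shows that step 4 is well defined.

**Lemma 2** *$P(i,v,M)\ge\theta^r/16\ge q$.*

**Proof.** Let $Y$ be the set of light neighbors of $v$ in $M$, so $|Y|\le r$. For $j\ne i$, let $A_j=M_j\cap Y$ if $j$ is early and $A_j=\emptyset$ otherwise. For $T\subseteq Y$, let $C_T$ be the event that the sets $A_j$ cover $T$.

Fix $u\in Y\setminus T$ and condition on $u$ being uncovered. The sets $A_j$ remain independent, and the probability of each value of $A_j$ grows by a factor at most $1/(1-\delta)$. Now empty each $A_j$ independently with probability $\delta$. Every nonempty value then has at most its original probability, so $T$ is covered with probability at most $Pr(C_T)$. A minimal cover of $T$ uses at most $r-1$ sets, and therefore
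$$(1-\delta)^{r-1}Pr(C_T\mid u\text{ uncovered})\le Pr(C_T).$$

Also $Pr(u\text{ uncovered})\le e^{-(1-\varepsilon)(1-\delta)}$. Since $\varepsilon+r\delta/(1-\delta)\le\frac1{3r}+\frac4{7r}<\frac1r$, we get
$$Pr(C_{T\cup\{u\}})\ge(1-e^{-1+1/r})Pr(C_T)\ge\theta(1-1/r)Pr(C_T).$$
The last step uses the concavity of $1-e^{-x}$. By induction, $Pr(C_Y)\ge\theta^r(1-1/r)^r\ge\theta^r/4$.

Finally, condition on $v\notin M_j$ for all $j\ne i$. This event has probability at least $e^{-1/(1-\delta)}\ge e^{-8/7}>1/4$. Since $M_j$ is an independent set, $A_j\neq\emptyset$ implies $v\notin M_j$. The conditioning thus preserves independence and can only increase the probability of each nonempty value of $A_j$. Hence it does not decrease the probability of $C_Y$. $\square$

**Lemma 3** *After step 2, the expected weight collected at $v$ is at least $\theta W_v$ if $v$ is light, and at least $(\theta+\delta^2/6)W_v$ if $v$ is heavy.*

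**Proof.** For a threshold $\tau\ge0$, put $T=\{i:w_{iv}>\tau\}$ and $\sigma=\sum_{i\in T}y_{iv}$. We bound the probability that $v$ goes to a layer of $T$. The lemma then follows by integrating over $\tau$.

Some layer of $T$ claims $v$ with probability at least

$$1-e^{-\sigma}\ge\theta\sigma+\frac{\sigma(1-\sigma)}{2e}. \tag{7}$$

Inequality (7) holds because the difference of its sides is concave on $[0,1]$ and vanishes at both ends.

Let $v$ be light. If $T$ claims $v$ but does not receive it, then a late layer in $T$ and an early layer outside $T$ both claim it. This has probability at most $\varepsilon\sigma(1-\sigma)$, and $\varepsilon\le1/6<1/(2e)$. So $T$ receives $v$ with probability at least $\theta\sigma$.

Let $v$ be heavy. If $\sigma\le1-\delta$, then (7) suffices. Otherwise $T$ contains a layer with $y_{iv}>\delta$. Using $1-y\le e^{-y-y^2/2}$ and $\delta\le1/8$, we see that $T$ claims $v$ with probability at least
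$$1-e^{-\sigma-\delta^2/2}\ge\theta\sigma+e^{-1}(1-e^{-\delta^2/2})\ge\theta\sigma+\delta^2/6.\qquad\square$$

**Proof of Theorem 3.** Condition on all second samples, on $M_i$, and on $i$ being late. Each light $v\notin M_i$ with $i(v)=i$ is then inserted with probability exactly $q$.

By (7), the expected weight of $v$ in layer $i(v)$ is at least $\theta W_v$, where we count zero if $i(v)$ is undefined. Insertions therefore add at least $\varepsilon(1-\delta)q\theta W_v\ge qW_v/(6r)$ in expectation at each light vertex.

A heavy vertex $u$ has at most $r$ neighbors in $M'_i$. So it is removed from layer $i$ with probability at most $y_{iu}\varepsilon rq=y_{iu}q/3$. Since $\delta^2/6=1/(24r^4)\ge2q/3$, its final expected weight is at least $(\theta+q/3)W_u$.

Every vertex $v$ thus contributes at least $(\theta+q/(6r))W_v$. $\square$

## 6 Hard Instances

The construction combines the partition systems of Feige [6], a consistency graph in the style of [8], and the use of expanders to enforce equality [18].

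### 6.1 The construction

A *label cover instance* of arity $t$ is a $t$-uniform hypergraph whose vertices we call *variables*. For each hyperedge $h$ and each $x\in h$ there is a projection $\pi_{hx}:\mathbb Z_K\to\{1,\dots,L\}$. A labeling of the variables by $\mathbb Z_K$ *strongly satisfies* $h$ if all $t$ projected labels agree. It *weakly satisfies* $h$ if some two agree.

The instance is *$\gamma$-sound* if no labeling weakly satisfies more than a $\gamma$ fraction of the hyperedges. It is *$\gamma$-smooth* if, for every $x$ and all $a\ne a'$, a random $h\ni x$ has $\pi_{hx}(a)=\pi_{hx}(a')$ with probability at most $\gamma$.

We use two known results.

- **Smooth label cover [10].** For all $t\ge2$ and $\gamma>0$ there are $K,L$ for which the following is NP-hard: given a $\gamma$-smooth instance, distinguish the case where some labeling strongly satisfies every hyperedge from the case where the instance is $\gamma$-sound.
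- **Expanders [3, 12].** For every $s\ge3$ there are arbitrarily large simple $s$-regular graphs whose nontrivial eigenvalues have absolute value at most $3\sqrt s$.

Let $r=2s-1$ and let $H=(U,F)$ be such an expander with $N=|U|$ nodes. Fix an order on the two ends of each edge. In each hyperedge $h$, number the variables by a bijection $\mathrm{pos}_h:h\to\mathbb Z_t$. For $z\in\mathbb Z_t^L$, let $[z]$ be its coset modulo the constant vectors. Let $\Delta_x$ be the degree of the variable $x$.

**Vertices.** The vertices of $G$ are all tuples
$$(f,\alpha,\beta,h,z,j),\qquad f=uv\in F,\quad\alpha,\beta\in\mathbb Z_K,\quad z\in\mathbb Z_t^L,\quad1\le j\le K^{N-2},$$
where $h$ is a hyperedge. Such a vertex *lies over* $f$, and it gives the label $\alpha$ to $u$ and $\beta$ to $v$. Two distinct vertices are adjacent if they lie over the same edge or give different labels to a common node.

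The neighbors of a vertex lie over at most $2s-1$ edges, and the vertices over one edge form a clique. Hence $G$ is $K_{1,r+1}$-free.

**Layers.** The layers are all triples $(x,\tau,c)$ with $1\le\tau\le\Delta_xt^{L-1}$ and $c\in\mathbb Z_K^U$. If $m$ is their number, then $|V|=m|F|$.

**Weights.** For $f=uv$, the *class* $(x,f,\alpha,\beta)$ consists of the layers $(x,\tau,c)$ with $c(u)=\alpha$ and $c(v)=\beta$. It has $\Delta_xt^{L-1}K^{N-2}$ members. Independently for each class, choose a uniformly random bijection from the class to the triples $(h,[z],j)$ with $h\ni x$.

Suppose that the layer $i=(x,\tau,c)$ is sent to $(h,Z,j)$ by the bijection of its class over $f=uv$. For $a\in\mathbb Z_K$ define
$$\nu(i,f,a)=(f,\;c(u)+a,\;c(v)+a,\;h,\;z,\;j),$$
where $z$ is the unique member of $Z$ with $z_{\pi_{hx}(a)}=\mathrm{pos}_h(x)$. Layer $i$ has weight one on these $K|F|$ vertices and weight zero elsewhere. Each set $I_i(a)=\{\nu(i,f,a):f\in F\}$ is independent.

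**Lemma 4** *If a labeling $(a_x)$ strongly satisfies every hyperedge, then $OPT=|V|$.*

**Proof.** Let every layer $i$ of the variable $x$ take $I_i(a_x)$. Consider a vertex $(f,\alpha,\beta,h,z,j)$, and let $l$ be the common projected label in $h$. Exactly one $x\in h$ has $\mathrm{pos}_h(x)=z_l$. Exactly one layer of the class $(x,f,\alpha-a_x,\beta-a_x)$ is sent to $(h,[z],j)$. This layer, and no other, takes the vertex. $\square$

### 6.2 Estimating OPT

A *baseline* is a vector $\mathbf a=(a_i)\in\mathbb Z_K^m$. Given a baseline, let $S_i$ be the set of edges $f$ such that $\nu(i,f,a_i)$ lies in no $I_{i'}(a_{i'})$ with $i'\ne i$.

The next definition bounds what a layer gains by leaving its baseline. Take a labeling $\ell:U\to\mathbb Z_K$ and a most frequent value of $\ell$. Let $D$ be the set of nodes that have another value. Let $\mathrm{in}(\ell,D)$ count the edges inside $D$ whose ends have equal labels. For $S\subseteq F$, let $\mathrm{hit}_S(D)$ count the edges of $S$ with at least one end in $D$. Put
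$$\Gamma(S)=\max\left(\mathrm{in}(\ell,D)-\mathrm{hit}_S(D)\right),$$
where the maximum is over all such pairs $(\ell,D)$. Then $0\le\Gamma(S)\le|F|$. Removing an edge from $S$ increases $\Gamma(S)$ by zero or one.

**Lemma 5** *$OPT\le\max_{\mathbf a}\Phi(\mathbf a)$, where $\Phi(\mathbf a)=\left|\bigcup_iI_i(a_i)\right|+\sum_i\Gamma(S_i)$.*

**Proof.** Take an optimal solution that uses only assignments of weight one. The vertices of a layer $i=(x,\tau,c)$ give consistent labels to the nodes they touch. Subtract $c$ from these labels and extend the result arbitrarily to a labeling $\ell_i$ of $U$. Let $a_i$ be a most frequent value of $\ell_i$, and put $D_i=\{u:\ell_i(u)\ne a_i\}$.

The vertices of layer $i$ lie over distinct edges, and each such edge has equal $\ell_i$-labels at its ends. At most $\mathrm{in}(\ell_i,D_i)$ of these edges are inside $D_i$. The others avoid $D_i$. We call the vertices over them *ordinary*, and they belong to $I_i(a_i)$.

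If $f\in S_i$ meets $D_i$, then $\nu(i,f,a_i)$ is not an ordinary vertex of any layer. These vertices are distinct for distinct pairs $(i,f)$. So the number of ordinary vertices is at most $|\bigcup_iI_i(a_i)|-\sum_i\mathrm{hit}_{S_i}(D_i)$. Adding the remaining vertices proves the lemma. $\square$

**Lemma 6** *Let $s$ be large, and let $S$ contain each edge of $H$ independently with probability $e^{-1}$. Then $E\,\Gamma(S)\le(g_s+e^{-N})|F|$, where $g_s=(1+o(1))\theta^{2s-1}$ depends only on $s$.*

Lemma 6 is proved in the Appendix. We now compare the sets $S_i$ with this random set.

**Lemma 7** *Suppose that the label cover instance is $\gamma$-sound and $\gamma$-smooth, and put*
$$\zeta=e^{-1}-(1-1/t)^t+3t^2\gamma+2tK^2/\sqrt N.$$
*Then every fixed baseline satisfies $E\,\Phi(\mathbf a)\le(\theta+g_s+e^{-N}+2\zeta)|V|$.*

**Proof.** We proceed in three steps.

*1. Frequencies.* Let $p_x(a)$ be the fraction of the layers of $x$ with baseline value $a$. Let $p_x(a\mid f,\alpha,\beta)$ be the same fraction within the class $(x,f,\alpha-a,\beta-a)$.

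Let $\varphi(c)\in[0,1]$ be the fraction of indices $\tau$ for which $(x,\tau,c)$ has baseline value $a$. For uniformly random $c$, the two fractions above are the mean of $\varphi$ and a conditional mean given the values of $c$ on $f$.

For disjoint edges, the centered conditional means are projections of $\varphi$ onto orthogonal subspaces. Their variances therefore sum to at most one over any matching. The set $F$ splits into at most $2s$ matchings, so the average variance is at most $2s/|F|=4/N$. By the Cauchy-Schwarz inequality, for every $h$ the quantity
$$\mathrm{err}(h,f,\alpha,\beta)=\sum_{x\in h}\sum_a\left|p_x(a\mid f,\alpha,\beta)-p_x(a)\right|$$
has average at most $2tK/\sqrt N$ over $f,\alpha,\beta$.

Next, label the variables independently according to the distributions $p_x$. Let $\kappa_h$ be the expected number of ordered pairs of distinct variables in $h$ with equal projected labels. By soundness, the average of $\kappa_h$ is at most $t^2\gamma$.

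*2. The union.* Fix a vertex $(f,\alpha,\beta,h,z,j)$. Call a pair $(x,a)$ with $x\in h$ *active* if the layer of the class $(x,f,\alpha-a,\beta-a)$ that is sent to $(h,[z],j)$ has baseline value $a$. The baseline sets containing the vertex correspond exactly to the active pairs with $z_{\pi_{hx}(a)}=\mathrm{pos}_h(x)$.

Different pairs use different bijections. They are therefore active independently, with probabilities $p_x(a\mid f,\alpha,\beta)$ that do not depend on $z$. Replacing these probabilities by $p_x(a)$ changes the probability of any event by at most $\mathrm{err}(h,f,\alpha,\beta)$.

After this replacement, the number $X$ of active pairs has mean $t$. With probability at least $1-\kappa_h$, no two active pairs of distinct variables have the same projection. In that case the vertex is uncovered if $z$ avoids one value in each of at most $X$ coordinates. Take $z$ uniformly at random. By Jensen's inequality, the vertex is uncovered with probability at least

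$$(1-1/t)^t-\kappa_h-\mathrm{err}(h,f,\alpha,\beta). \tag{8}$$

Averaging gives $E|\bigcup_iI_i(a_i)|\le(\theta+\zeta)|V|$.

*3. The sets $S_i$.* Fix an edge $f=uv$ and a layer $i=(x,\tau,c)$ with baseline value $a$. The vertex $\nu(i,f,a)$ has $(\alpha,\beta)=(c(u)+a,c(v)+a)$. Its hyperedge $h\ni x$ is uniform, and its vector $z$ is uniform subject to $z_{\pi_{hx}(a)}=\mathrm{pos}_h(x)$.

The pairs other than $(x,a)$ use other bijections. So the argument for (8) applies to them, unless one of them is active and has projection $\pi_{hx}(a)$. Hence $Pr(f\in S_i)$ is at least the average over $h\ni x$ of (8) minus

$$\sum_{(x',a')\ne(x,a)}p_{x'}(a')\,\mathbf 1\left[\pi_{hx'}(a')=\pi_{hx}(a)\right], \tag{9}$$

where $x'$ ranges over $h$.

Now average the error terms over $i$ and $f$. The pair $(x,h)$ is then a uniform incidence, and given this pair, $a$ has distribution $p_x$. The terms of (9) with $x'\ne x$ contribute at most $t\gamma$ by soundness. Those with $x'=x$ contribute at most $\gamma$ by smoothness. Given $x,h,f$, each value of $(\alpha,\beta)$ has probability at most $K\cdot K^{-2}$, so the average of $\mathrm{err}$ is at most $2tK^2/\sqrt N$. All error terms are nonnegative, and thus
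$$\sum_{i,f}\max\{0,\;e^{-1}-Pr(f\in S_i)\}\le\zeta m|F|.$$

For fixed $i$, the events $f\in S_i$ are independent, because different edges use different bijections. We can therefore couple each $S_i$ with the set $S$ of Lemma 6 so that $\sum_iE|S\setminus S_i|\le\zeta|V|$. Since $\Gamma(S_i)\le\Gamma(S)+|S\setminus S_i|$, the lemma follows. $\square$

### 6.3 Putting it all together

**Proof of Theorem 4.** Let $\omega=\theta^r/r$. Choose $t$ and then $\gamma$ so that $e^{-1}-(1-1/t)^t+3t^2\gamma\le\omega/2$. Once $K$ is given, choose $N$ so large that
$$\zeta\le\omega,\qquad e^{-N}\le\omega,\qquad K\exp(-\omega^2|F|/128)\le1/3.$$

Fix a baseline. Exchanging two values of a bijection moves two baseline vertices. Each move changes the size of the union by at most one, and changes the truth of $f\in S_i$ for at most three pairs $(i,f)$. So (5) applies to $\Phi(\mathbf a)$ with $b=8$, $R=m|F|$ and $\xi=\omega m|F|$.

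Take a union bound over the $K^m$ baselines and use Lemmas 5 and 7. For a $\gamma$-sound, $\gamma$-smooth instance we obtain, with probability at least $2/3$,

$$OPT\le(\theta+g_s+4\omega)|V|. \tag{10}$$

Put $\beta_r=(\theta+g_s+4\omega)/(1-\omega)=\theta+(1+o(1))\theta^r$.

For part 2, take $K,L$ from the hardness of smooth label cover. All parameters depend only on $r$, so the construction runs in randomized polynomial time. Lemma 4 and (10) give the two cases.

For part 1, take $K\ge\omega^{-2}$, $L=tK$, and a single hyperedge whose projections are injective and have disjoint ranges. This instance is $0$-sound and $0$-smooth, so (10) holds for some choice of the bijections.

Let each layer choose $I_i(a)$ with $a$ uniform. The load of a vertex with vector $z$ is
$$\Lambda(z)=\frac1K\left|\{(x,a):z_{\pi_{hx}(a)}=\mathrm{pos}_h(x)\}\right|.$$
For uniform $z$, this has mean one and variance at most $1/K$. Delete each vertex with $\Lambda>1$ from the chosen sets with probability $1-1/\Lambda$. This gives a feasible solution of (3) of value
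$$|V|\cdot E\min\{1,\Lambda\}\ge(1-K^{-1/2})|V|\ge(1-\omega)|V|.$$
Hence $OPT\le\beta_rLP$. Finally, let $B_r$ be the larger of the two values of $K|F|$ used in parts 1 and 2. $\square$

## 7 Conclusion

For the planar problem with arbitrarily many layers, the worst ratio $OPT/LP$ is at least 0.669 by [16] and at most 5/6 by Theorem 1. We do not know whether more than two layers can push it below 5/6. For $K_{1,r+1}$-free graphs, it remains to close the factor $O(r)$ between the gains in Theorems 3 and 4.

## A Proof of Lemma 6

Put $\eta=3/\sqrt s$. By the expander mixing lemma [1], the number $F(D)$ of edges inside a set $D$ of $dN$ nodes satisfies

$$\left|\,F(D)/|F|-d^2\,\right|\le\eta d. \tag{11}$$

Let $(\ell,D)$ be a pair from the definition of $\Gamma$, with $|D|=dN$. We treat large and small $D$ separately.

### A.1 Large sets

By Hoeffding's inequality and a union bound, with probability at least $1-2^Ne^{-2N}\ge1-e^{-N}$, every $D\subseteq U$ satisfies

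$$\mathrm{hit}_S(D)\ge e^{-1}\mathrm{hit}_F(D)-\sqrt{N|F|}\ge e^{-1}\mathrm{hit}_F(D)-\eta|F|. \tag{12}$$

Suppose that $d\ge1/10$, and put $p=1-d$. Each label class in $D$ has at most $\min\{p,d\}N$ nodes. Applying (11) to these classes and to $U\setminus D$ gives
$$\mathrm{in}(\ell,D)\le(d\min\{p,d\}+\eta)|F|,\qquad\mathrm{hit}_F(D)\ge(d(1+p)-\eta)|F|.$$

The function $\min\{p,1-p\}-(1+p)/e$ is largest at $p=1/2$, where it is less than $-1/20$. So (12) implies, for large $s$,
$$\mathrm{in}(\ell,D)-\mathrm{hit}_S(D)\le(-1/200+3\eta)|F|<0.$$

### A.2 Small sets

We classify the nodes by their degrees in $S$. A node is

- *weak* if its degree in $S$ is less than $s/4$, and *strong* otherwise;
- *bare* if its degree in $S$ is less than 120;
- *crowded* if it has at least 40 weak neighbors in $H$.

For large $s$, every bare node is weak. Call an edge of $H$ *exceptional* if at least one of the following holds:

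1. it has a crowded end;
2. both ends are bare, and one of them has another bare neighbor;
3. neither end is incident with an edge of $S$.

We first bound the probability that a given edge is exceptional.

Each of 40 given nodes has at least $s-40$ edges that avoid the other 39, and these edge sets are disjoint. Since $2(e^{-1}-1/4)^2>1/40$, Hoeffding's inequality shows that, for large $s$, all 40 nodes are weak with probability at most $e^{-s}$. So condition 1 has probability at most $2s^{40}e^{-s}$. This is $o(\theta^{2s})$, because $e^{-1}<\theta^2$.

Similarly, three given nodes are all bare with probability at most $(s^{119}\theta^{s-121})^3$. There are at most $2s$ choices for the third node, so condition 2 has probability $o(\theta^{2s})$.

Condition 3 has probability exactly $\theta^{2s-1}$. Thus an edge is exceptional with probability at most some $g_s=(1+o(1))\theta^{2s-1}$ that depends only on $s$.

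We claim that, if $d<1/10$, then $D$ contains at most $\mathrm{hit}_S(D)$ non-exceptional edges.

Give each edge of $S$ one unit of charge. If exactly one of its ends is bare, that end receives the whole unit. Otherwise each end receives one half. The nodes of $D$ receive at most $\mathrm{hit}_S(D)$ in total.

A node that is neither bare nor crowded receives at least $(120-40)/2=40$. If it is also strong, it receives at least $s/8-20\ge40+s/16$. These charges pay for the non-exceptional edges inside $D$ as follows.

- **Both ends are strong.** By (11), every $D'\subseteq D$ contains at most $\frac s2(\frac1{10}+\eta)|D'|\le s|D'|/16$ edges. So $s/16$ units from each strong, uncrowded node of $D$ suffice.
- **One end is weak and the other is not bare.** The latter end pays. It is not crowded, so it pays for fewer than 40 such edges.
- **Both ends are bare.** Since condition 2 fails, these edges are pairwise disjoint, and every edge of $S$ meeting one of them gives its whole unit to that pair of nodes. Since condition 3 fails, there is at least one such unit.

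These cases cover all non-exceptional edges, which proves the claim. For $d<1/10$, the difference $\mathrm{in}(\ell,D)-\mathrm{hit}_S(D)$ is therefore at most the number of exceptional edges.

Together with Section A.1, this bounds $\Gamma(S)$ by the number of exceptional edges whenever (12) holds for all $D$. Otherwise we use $\Gamma(S)\le|F|$. Taking expectations gives $E\,\Gamma(S)\le(g_s+e^{-N})|F|$. $\square$
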